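# Searching with Lies on a Labeled Tree: Second-Order Mistake Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The number of mistakes a deterministic learner needs to predict the binary labels of an unweighted tree with cutsize $K$ is known to equal, up to constant factors, the blanket bound of Cesa-Bianchi, Gentile and Vitale. We prove stronger lower bounds, based on search with lies. Let $m$ be the blanket bound divided by $K$. On a complete binary tree of depth $D$, for $K\le 2^{\lfloor D/2\rfloor}$, the adversary can force $(K-1)\log_2 m-O(K)$ additional mistakes. On no tree can it force more than $(K-1)\log_2 m+O(K)$ additional mistakes. On every tree, a packing of combs determines the minimax number of mistakes within an additive $O(K\log\log m+\log m)$, and neither of these error terms can be dropped.

## 1 Introduction

In many classification tasks the items are nodes of a known network, and linked items tend to belong to the same class. In the online version of the task an adversary selects the nodes one at a time, and the learner guesses each label before seeing it. The difficulty of a labeling is measured by its *cutsize*, the number of edges joining different labels. Trees are the central case, because many fast methods for general graphs work on a spanning tree.

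Cesa-Bianchi, Gentile and Vitale [3] determined, up to constant factors, the minimax number of mistakes $\mathrm{OPT}(T,K)$ on a tree $T$ with cutsize at most $K$. Their adversary chooses a family of $K$ edge-disjoint lines, called a *blanket*, and runs a separate binary search on each line. This gives a lower bound $\mathrm{LB}(T,K)$, and their algorithm TREEOPT makes $O(\mathrm{LB}(T,K))$ mistakes. We ask how much more the adversary can obtain, and on which trees.

It turns out that the searches should not be kept separate. Instead of selecting a node of the line being searched, the adversary can select the far end of a branch hanging from that node. The two labels agree unless the branch contains a cut edge, so a cut edge on the branch acts as a *lie*. One lie prolongs a search of $a$ rounds by about $\log a$ rounds (all logarithms are in base 2). When the lie is exposed, the learner still knows nothing about its position on the branch, and a fresh search begins there. The same cut edge is therefore used twice.

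Write $m$ for $\mathrm{LB}(T,K)/K$, or 4 if this is larger. For the complete binary tree $B_D$ of depth $D$, and $1\le K\le2^{\lfloor D/2\rfloor}$, we prove
$$\mathrm{OPT}(B_D,K)=K\log D+(K-1)\log\log D\pm O(K),$$
whereas blankets give at most $K\log D+O(K)$. This gap is the largest possible, since every tree satisfies
$$\mathrm{OPT}(T,K)\le \mathrm{LB}(T,K)+(K-1)\log m+O(K).$$
Our main result shows that lies account for the gap on every tree. We define a quantity $\mathrm{CB}(T,K)$ by packing *combs* instead of lines, and prove
$$\mathrm{CB}(T,K)-9K\ \le\ \mathrm{OPT}(T,K)\ \le\ \mathrm{CB}(T,K)+O(K\log\log m+\log m).$$
When $K$ and $m$ both grow, this determines $\mathrm{OPT}$ within $o(K\log m)$. Both error terms in the upper bound are necessary. In particular, for bounded $K$ the comb bound need not give the second-order term. We also show that TREEOPT and the Halving algorithm can miss even the leading term, by a factor approaching $2-1/K$.

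### 1.1 Related work

Logarithmic mistake bounds were obtained in [8] by turning the graph into a line and predicting under a Markov prior. The constant-factor guarantee of [3] on trees is also met by the algorithm of [7]. Weighted trees and graphs are treated, up to logarithmic factors, in [12] and [4]. Exact values are studied in [5] for intervals and their unions, which corresponds to $T$ being a line. We know of no earlier second-order bounds for general trees.

A connection with searching in trees [10] was suggested in [3]. The search problem that arises here is the Rényi–Ulam game in the "pathological" form studied in [6], where the questioner tries to keep a candidate alive. Our Lemma 1 is a variant with comparison questions that may not be repeated. Its proof uses Berlekamp's weights [1] and the balancing of comparisons of Rivest et al. [11]. Liar games are a known tool for prediction with noisy labels [2], while the labels here are noiseless. Lemma 8 is a form of the standard volume argument.

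### 1.2 Preliminaries

Let $T$ have $n$ nodes and let $1\le K<n$. Labels are $\pm1$, and a *$\phi$-edge* is an edge whose endpoints have different labels. $\mathrm{OPT}(T,K)$ is the least worst-case number of mistakes of a deterministic learner that knows $T$, over all node orders and all labelings with at most $K$ $\phi$-edges. We allow the two constant labelings, which [3] excludes. This increases $\mathrm{OPT}$ by at most 2.

By Littlestone's theorem [9], $\mathrm{OPT}(T,K)$ is the largest $Q$ for which the adversary can adaptively select $Q$ nodes so that *every* sequence of answers is consistent with a labeling of cutsize at most $K$. Such an adversary simply contradicts every prediction.

A *line* is a path in $T$, and $|\ell|$ is the number of edges of a line $\ell$. A *connected blanket* is a family of edge-disjoint lines such that:

- the union of the lines is connected;
- no node is internal to two lines;
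- a line with an endpoint internal to another line meets the rest of the family only there.

A *blanket* is a subfamily of a connected blanket. $\mathrm{LB}(T,K)$ is the maximum of $\sum_\ell\lfloor\log(|\ell|+1)\rfloor$ over blankets of $K$ lines. We use the inequalities $K\le\mathrm{LB}\le\mathrm{OPT}$ from [3, Section 2]. Set
$$m=\max\{4,\mathrm{LB}/K\},\qquad w=2^{\lceil m\rceil+3},$$
so that $K\log w\le\mathrm{LB}+7K$.

We root $T$ arbitrarily. A line is *downward* if it goes from a node to one of its descendants. The *height* of an edge is the length of the longest downward line beginning with it. We write $\pi(v)$ for the set of edges between the root and $v$. The *hull* of a set $S$ of nodes is $\bigcup_{v\in S}\pi(v)$. All implicit constants are absolute.

## 2 Lower bounds

Consider the following game on positions $1,\dots,N$. In each round the questioner picks a threshold $\tau\in\{1,\dots,N-1\}$ not used before, and is told either "$p\le\tau$" or "$p>\tau$". A position is *alive* if it contradicts at most one answer. The next lemma is proven in the appendix.

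**Lemma 1** *Let $N=2^a$ for an integer $a\ge1$. The questioner can play $q(a)=\max\{0,a+\lfloor\log a\rfloor-6\}$ rounds and keep some position alive, whatever the answers.*

Since $q(a)<2^a-1$, some threshold remains unused. To place such games inside one another we need the following notion.

**Definition 2** *A **gadget** is a subtree $X$ with a distinguished node, its **tip**. Its **top** is its node closest to the root. It has **cost** $k$ and **yield** $v$ if, given the label of the top, the adversary can select nodes of $X$ so that every sequence of answers lasts at least $v$ rounds and is consistent with a labeling of $X$ that extends the given label, has at most $k$ $\phi$-edges, and gives opposite labels to the top and the tip.*

Both answers are possible in every round, so neither the top nor the tip is ever selected. By binary search, a downward line $\ell$ is a gadget of cost 1 and yield $\lfloor\log|\ell|\rfloor$.

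Edge-disjoint gadgets of total cost at most $K$ force the sum of their yields. To see this, label the root $+1$, put no $\phi$-edges outside the gadgets, and play the gadgets in order of the depth of their tops. An edge above the top of a gadget can belong only to an earlier gadget, so each top has a known label when its turn comes.

**Lemma 3** *Let a downward line $P$ be divided into $2^a$ consecutive blocks of at least $s$ edges each, and call the nodes between blocks **junctions**. Let $a=a_1+\dots+a_L$ with positive integers $a_i$. Suppose that for each junction $j$ and each $i$ there is a gadget $X_{j,i}$ with top $j$, edge-disjoint from $P$, of cost $k_i$ and yield $v_i$. Then the union of $P$ and these gadgets, with the bottom of $P$ as tip, has cost $1+\sum_ik_i$ and yield*
$$a+\lfloor\log s\rfloor+\sum_{i=1}^L\,(v_i+\log a_i-7).$$

**Proof:** Assume the top is labeled $+1$. The adversary will put exactly one $\phi$-edge on $P$. Before stage $i$, it has confined this edge to a run of $2^{a_i+\dots+a_L}$ blocks. No node inside the run, or hanging from a node inside it, has been selected.

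In stage $i$ the adversary divides the run into $2^{a_i}$ groups with equally many blocks, and plays the game of Lemma 1 on the groups. To use the threshold at a junction $j$, it selects the tip of $X_{j,i}$. It reads the label $-1$ as "the $\phi$-edge is above $j$". After $q(a_i)\ge a_i+\log a_i-7$ rounds it takes a living group as the new run. This fixes the labels of all junctions between the groups.

At most one tip selected in this stage disagrees with its junction. If one does, let $j$ be that junction. Otherwise let $j$ be an unused junction of this stage. The adversary now plays $X_{j,i}$, spending $k_i$ $\phi$-edges for $v_i$ further rounds. This agrees with the earlier answers: the only node of $X_{j,i}$ that may have been selected is its tip, and then its label is opposite to that of $j$. No other edge hanging from a junction of this stage becomes a $\phi$-edge.

After stage $L$ one block is left, and binary search on it gives $\lfloor\log s\rfloor$ more rounds. ■

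In a binary tree, every lie can start a search that admits further lies. A chain of $K$ nested searches would leave only $D/K$ edges to each. We avoid this loss by giving each search two lies, so that most searches lie near the bottom of the recursion and can be long.

**Theorem 4** *If $D\ge2^{16}$ and $1\le K\le2^{\lfloor D/2\rfloor}$, then*
$$\mathrm{OPT}(B_D,K)\ge K\log D+(K-1)\log\log D-18K.$$

**Proof:** For $1\le k\le\sqrt D$ we build a gadget $X_k$ of cost $k$. Take a downward line of $2^{\alpha_k}$ edges, where $\alpha_k=\lfloor\log(D/4k)\rfloor$. For $k=1$ this is the gadget.

For $k>1$, let the $k_i$ be the nonzero numbers among $\lceil(k-1)/2\rceil$ and $\lfloor(k-1)/2\rfloor$. Split $\alpha_k$ as evenly as possible into one part $a_i$ for each $k_i$. Apply Lemma 3 with single-edge blocks and copies of $X_{k_i}$. Each of these gadgets has only one edge at its top, so it can start with the free child edge of a junction. Since $k_i\le k/2$, induction shows that $X_k$ has depth at most $\frac D4(2-\frac1k)<D/2$.

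The recursion tree of $X_k$ has $k$ vertices. A vertex with parameter $k'$ contributes $\alpha_{k'}\ge\log D-\log k'-3$ to the yield. Every vertex other than the root also contributes $\log a_i-7\ge\log\log D-10$, because all parts satisfy $a_i\ge\frac18\log D$.

Among the vertices with $2^j\le k'<2^{j+1}$, none is an ancestor of another, so there are at most $k2^{-j}$ of them. Hence $\sum\log k'\le k\sum_{j\ge0}(j+1)2^{-j}=4k$. The yield of $X_k$ is therefore at least
$$k\log D+(k-1)\log\log D-17k.$$

Finally, split $K$ into $g=\lceil K/\lfloor\sqrt D\rfloor\rceil$ parts of size at most $\sqrt D$. Hang the corresponding gadgets from distinct nodes of depth $\lfloor D/2\rfloor$. The additional loss is $(g-1)\log\log D\le K$. ■

On an arbitrary tree we use a single level of lies.

**Definition 5** *Let $a\ge0$ and $s,\lambda\ge1$ be integers. An **$(a,s,\lambda)$-comb** consists of:*

- *a downward line, the **spine**, divided into $2^a$ blocks of at least $s$ edges each;*
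- *for each junction, a **tooth**: a downward line of $\lambda$ edges that starts there and is edge-disjoint from the spine.*

*The comb may be assigned $L$ lies, where $0\le L\le a$. Its cost is then $L+1$, and its **value** is*
$$a+\log s+L\log(\lambda a/L),$$
*the last term being zero if $L=0$. The **comb bound** $\mathrm{CB}(T,K)$ is the largest total value of edge-disjoint combs of total cost at most $K$.*

**Theorem 6** *For every rooted tree and every $K$, we have $\mathrm{OPT}\ge\mathrm{CB}-9K$ and $\mathrm{CB}\ge\mathrm{LB}-2K$.*

**Proof:** A comb with $L=0$ is handled by binary search on its spine. If $L\ge1$, apply Lemma 3 with parts $a_i\ge\lfloor a/L\rfloor\ge a/2L$ and with the teeth as gadgets. In both cases the yield is at least the value minus $1+9L$. This proves the first inequality.

A line $\ell$ contains a downward line of $s=\lceil|\ell|/2\rceil$ edges. This is a comb with $a=0$ and value $\log s\ge\log(|\ell|+1)-2$, which proves the second. ■

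## 3 The largest possible gain over blankets

From now on, fix an optimal adversary, which plays $Q=\mathrm{OPT}(T,K)$ rounds. We call its $2^Q$ answer sequences *transcripts*. For a transcript $\omega$, let $H_\omega$ be the hull of the selected nodes. Fix a labeling consistent with $\omega$ whose set $F_\omega$ of $\phi$-edges has size at most $K$. Labels of selected nodes depend only on the root label and the $\phi$-edges in $H_\omega$, so we may assume $F_\omega\subseteq H_\omega$.

The following lemma, proven in the appendix, says that blankets control the size of hulls.

**Lemma 7** *At most $Kw$ edges have height greater than $w$. The hull of any $j$ nodes has at most $(K+j)w$ edges.*

**Lemma 8** *For any positive edge weights $z_e$,*
$$\sum_\omega\ \prod_{e\in F_\omega}z_e\cdot\exp\Big(-\sum_{e\in H_\omega}z_e\Big)\le2.$$

**Proof:** Draw the root label uniformly, and make each edge $e$ a $\phi$-edge independently with probability $z_e/(1+z_e)$. Consider the event that the root gets the label fixed for $\omega$ and that the $\phi$-edges inside $H_\omega$ are exactly $F_\omega$. Its probability is at least half the term of $\omega$. On this event, truthful answers produce the transcript $\omega$, so the events are disjoint. ■

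**Theorem 9** *For every tree and every $K$, we have $\mathrm{OPT}\le\mathrm{LB}+(K-1)\log m+O(K)$.*

**Proof:** Lemmas 7 and 8, with all $z_e=1/(mw)$, give
$$Q\le1+K\log(mw)+\frac{(K+Q)\log e}{m}.$$
Since $m\ge4$ and $\log(mw)\le5m/2$, it follows that
$$Q\le5Km,\qquad |H_\omega|\le6Kmw.\tag{1}$$

Assume $Q\ge2$, and consider the $2^{Q-2}$ transcripts beginning with $+1,-1$. They share their first two nodes, whose hull $X$ has at most $3Kw$ edges. For each of them $F_\omega$ meets $X$. Put $z_e=1/w$ on $X$ and $z_e=1/(mw)$ elsewhere. Lemma 8 gives
$$2^{Q-2}\,w^{-1}(mw)^{-(K-1)}e^{-9K}\le2.$$
The claim follows from $K\log w\le\mathrm{LB}+7K$. ■

A line of $B_D$ has at most $2D$ edges, so $\mathrm{LB}(B_D,K)\le K\log(2D+1)$. Theorems 4 and 9 therefore match.

**Corollary 10** *For $D\ge2$ and $1\le K\le2^{\lfloor D/2\rfloor}$,*
$$\mathrm{OPT}(B_D,K)=K\log D+(K-1)\log\log D\pm O(K),$$
*and Theorem 9 is tight on $B_D$ up to its $O(K)$ term.*

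### 3.1 Comparison to TREEOPT and the Halving algorithm

The argument above also suggests a learner. Given the number $z=1/(mw)$, take the random labeling of Lemma 8, condition it on the labels of the nodes mispredicted so far, and predict the more likely label. Each mistake at least halves the probability of the conditioning event. After $M$ mistakes this probability is at least $\frac12z^Ke^{-z(K+M)w}$, so $M\le\mathrm{LB}+K\log m+O(K)$. Message passing updates all predictions with $O(n)$ arithmetic operations per mistake.

The two algorithms analyzed in [3] do not reach this leading term. HALVING takes a majority vote among the consistent labelings of minimum cutsize. TREEOPT estimates the labels of branching nodes by majority votes, and uses a nearest neighbor rule between estimated or revealed nodes.

**Theorem 11** *For every $K\ge2$ there is a sequence of trees on which both TREEOPT and HALVING make at least $(2-1/K-o(1))\,\mathrm{OPT}(T,K)$ mistakes on a labeling of cutsize $K$.*

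**Proof:** Join $2K+1$ legs of $2^a-1$ edges at a center, which the adversary does not select. Suppose that at least three legs contain revealed nodes, and that the revealed nodes nearest to the center on these legs have a strict majority label $y$. Take a minority leg whose nearest revealed node is at distance $2^j-1$, with $j\ge2$. Both algorithms predict $y$ at distance $2^{j-1}-1$:

- TREEOPT estimates the center as $y$, and the center is strictly closer than the revealed node (rule 2.d in [3]).
- For HALVING, every minimum cut labels the center $y$, and its $\phi$-edge on this stretch is uniform among the $2^j-1$ positions.

By answering $-y$ and repeating, the adversary obtains $a-1$ mistakes while revealing only the label $-y$ on the leg.

Now reveal $K$ leaves as $+1$ and $K-1$ leaves as $-1$, and use the $K-1$ negative legs in this way. Then reveal the last two leaves as $-1$, and use the $K$ positive legs. This gives $(2K-1)(a-1)$ mistakes, and labeling the center $-1$ gives cutsize $K$. By Theorem 9, $\mathrm{OPT}\le K(a+\log a+O(1))$. Let $a\to\infty$. ■

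## 4 Optimality of combs

The proof follows the lower bound in reverse. By Lemma 8, an adversary that beats blankets must build a large hull. We show that it can enter many long branches only if its $\phi$-edges lie where such branches are dense. A second use of Lemma 8 shows that these places are plentiful, and we extract combs from them.

For an integer $\lambda\ge1$, let $T_\lambda$ be the set of edges of height at least $\lambda$. It contains all ancestors of its edges. A *$\lambda$-fork* is a node with at least two child edges in $T_\lambda$. Cutting $T_\lambda$ at the root and at the $\lambda$-forks divides it into downward lines, the *$\lambda$-segments*. For an edge $e$ in a $\lambda$-segment $\sigma$, set
$$b_\lambda(e)=\max\{0,\log(4w/|\sigma|)\},$$
and set $b_\lambda(e)=0$ outside $T_\lambda$. Let $N_\lambda(\omega)$ be the number of *lowest* edges of $H_\omega\cap T_\lambda$, meaning those with no child edge in this set.

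**Lemma 12** *For every $\lambda$ and $t>0$, all but a fraction $2^{-t}$ of the transcripts satisfy*
$$N_\lambda(\omega)\le4\Big(\sum_{e\in F_\omega}b_\lambda(e)+4K+t\Big).$$

**Proof:** Adding a selected node to the hull increases the number of lowest edges by zero or one. In the second case call the round *opening*. Whether a round is opening depends only on earlier answers. Let $S_\omega$ be the set of nodes selected in opening rounds, and let $N=|S_\omega|=N_\lambda(\omega)$.

The *tail* of a node $v$ is what remains of $\pi(v)$ after removing the $\lambda$-segments that it contains entirely. In an opening round, $\pi(v)$ leaves the earlier hull along an edge of $T_\lambda$. It does so at the root or at a $\lambda$-fork, since otherwise it would only replace one lowest edge by another. The tail of $v$ is thus disjoint from the earlier hull. Hence the tails of the nodes of $S_\omega$ are pairwise disjoint.

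Draw the following independent signs:

- a uniform sign $\xi_0$;
- for each $\lambda$-segment $\sigma$, a sign $\xi_\sigma$ that is $-1$ with probability $z_\sigma/(1+z_\sigma)$, where $z_\sigma=\min\{1,|\sigma|/4w\}$;
- for each node $v$, a sign $\xi_v$ that is $-1$ with probability $1/5$.

Set $u_v=\xi_0\,\xi_v\prod_{\sigma\subseteq\pi(v)}\xi_\sigma$, and let $p_\omega$ be the probability that $u$ agrees with $\omega$ on $S_\omega$.

Agreement holds if $\xi_0$ is the root label and the other signs involved record the parity of $F_\omega$ on the corresponding segments and tails. At most $K$ of these tails are odd. Each odd segment contains an edge $e\in F_\omega$, and has $z_\sigma=2^{-b_\lambda(e)}$. By Lemma 7, the segments involved have total length at most $(K+N)w$. Writing $\Sigma=\sum_{e\in F_\omega}b_\lambda(e)$, we get
$$p_\omega\ge\tfrac12\,2^{-\Sigma}\,4^{-K}e^{-(K+N)/4}e^{-N/4},$$
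and so $\log(2^Np_\omega)\ge N/4-\Sigma-4K$.

For fixed $u$ and uniformly random $\omega$, the variable $2^N\mathbf 1\{u\text{ agrees with }\omega\text{ on }S_\omega\}$ has mean 1. Indeed, it is the fortune of a gambler who stakes everything on $u$, at fair odds, in each opening round. Thus $2^Np_\omega$ has mean 1, and Markov's inequality concludes the proof. ■

The next lemma is proven in the appendix.

**Lemma 13** *Let $s\ge1$ and $p\ge6s$ be integers. Suppose there are $c$ edge-disjoint downward lines, each containing $p$ edges that lie in $\lambda$-segments of length at most $s$. Then $T$ contains at least $c/2$ edge-disjoint $(\lfloor\log(p/6s)\rfloor,s,\lambda)$-combs.*

**Theorem 14** *For every rooted tree and every $K$,*
$$\mathrm{CB}-9K\le\mathrm{OPT}\le\mathrm{CB}+O(K\log\log m+\log m).$$

**Proof:** The lower bound is Theorem 6. By Theorems 6 and 9, we may assume for the upper bound that $m$ exceeds a large absolute constant. Put $r=\lceil\log m\rceil+3$. We must show $Q\le\mathrm{CB}+O(K\log r+r)$.

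*Step 1: small hulls.* Suppose at least a quarter of the transcripts have $|H_\omega|\le Kwr^5$. Lemma 8 with $z_e=1/(wr^5)$ gives $Q\le K\log w+O(K\log r)$, and we are done by Theorem 6. We assume from now on that this is not the case.

*Step 2: choosing a scale.* Let $\Lambda$ be the set of powers of two in $[w/2m,w]$, so that $|\Lambda|\le r$. By Lemma 12 with $t=\log(2r)$, at least half the transcripts satisfy its inequality for every $\lambda\in\Lambda$. So at least a quarter satisfy these inequalities and also have $|H_\omega|>Kwr^5$. Consider such a transcript.

Among edges of equal height, none is an ancestor of another. Hence $H_\omega$ has at most $Q$ edges of any given height, and at most $N_\lambda$ if that height is at least $\lambda$. By Lemma 7 and (1),
$$|H_\omega|\le Kw+\frac{Qw}m+\sum_{\lambda\in\Lambda}\lambda N_\lambda\le6Kw+\sum_{\lambda\in\Lambda}\lambda N_\lambda.$$
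So some $\lambda\in\Lambda$ has $\lambda N_\lambda\ge|H_\omega|/2r$, and in particular $N_\lambda\ge Kr^4/2$.

The edges of $F_\omega$ with $b_\lambda(e)\ge1$ then contribute at least $N_\lambda/4-5K-\log(2r)\ge N_\lambda/8$ to the sum in Lemma 12. Divide them into classes $b\le b_\lambda(e)<2b$, where $b$ is a power of two. There are at most $r$ classes, because $b\le\log(4w)\le2m$. Thus, for some $b$, the set $E=\{e:b\le b_\lambda(e)<2b\}$ and the number $k=|F_\omega\cap E|$ satisfy $2kb\ge N_\lambda/8r$.

Put $U=\lambda kb/K$. The inequalities above give the first of the following bounds. The others follow from it and from $|H_\omega|>Kwr^5$, $\lambda\le w$ and $b\le 2m$:
$$|H_\omega|\le32r^2KU,\qquad w\le U\le2mw,\qquad b\ge\frac{r^3}{32}\cdot\frac Kk.\tag{2}$$

Let $h$ be the power of two with $h\le|H_\omega\cap E|<2h$. By (1), there are $O(r^2K^2m)$ possible tuples $(\lambda,b,k,h)$. Fix the most frequent one. It belongs to at least $2^{Q-O(r+\log K)}$ transcripts, and it determines $E$ and $U$.

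*Step 3: counting.* Apply Lemma 8 to these transcripts twice. With all $z_e=1/(r^2U)$, each term is at least $(r^2U)^{-K}e^{-32K}$. After changing $z_e$ to $k/h$ on $E$, each term is at least $(k/h)^k(r^2U)^{-(K-k)}e^{-34K}$. Setting $\Delta=\max\{0,\log(Uk/h)\}$, the two bounds give
$$Q\le K\log U-k\Delta+O(K\log r+r).\tag{3}$$
Since $Q\ge\mathrm{LB}\ge K\log w-7K$ and $U\le2mw$, we also get
$$\Delta=O(Kr/k).\tag{4}$$

*Step 4: extracting combs.* Take one of these transcripts. Its hull is a union of at most $Q$ edge-disjoint downward lines. Cut them into pieces containing exactly $p=\lceil h/2Q\rceil$ edges of $E$ each. At most $Q(p-1)<h/2$ edges of $E$ are left over, so there are at least $h/2p$ pieces. By (1),
$$\log p\ge\log U-\Delta-\log(K/k)-\log(10m).\tag{5}$$

Every edge of $E$ lies in a $\lambda$-segment of length at most $s=4w2^{-b}$, which is a positive integer. By (2), (4) and (5), and because $r$ is large,
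$$\log(p/s)\ge b-O(Kr/k)\ge3b/4.$$
In particular $p\ge6s$. Hence $p\le h/Q$, and there are at least $Q/2$ pieces. Lemma 13 gives at least $Q/4\ge K$ edge-disjoint $(a,s,\lambda)$-combs with
$$a\ge b/2,\qquad a+\log s\ge\log p-4.$$

Keep $k'=\lceil k/r\rceil$ of these combs, and distribute $K-k'$ lies among them as evenly as possible. By (2), each comb receives $L\le K/k'\le Kr/k\le a$ lies. Each lie contributes
$$\log(\lambda a/L)\ge\log\frac{\lambda bk}{2Kr}=\log U-\log(2r).$$
Adding the contributions of the spines and using (5), we obtain
$$\mathrm{CB}\ge K\log U-k'\big(\Delta+K/k+O(r)\big)-K\log(2r).$$
Since $k'\le k$ and $k'r\le k+r$, this is at least $K\log U-k\Delta-O(K\log r+r)$. Comparison with (3) completes the proof. ■

Nested lies show that the error cannot be reduced. The proof is in the appendix.

**Proposition 15** *There are rooted trees with $m\to\infty$ on which $\mathrm{OPT}-\mathrm{CB}=\Omega(K\log\log m)$, with $K/\log m\to\infty$. There are also rooted trees with $m\to\infty$ on which $\mathrm{OPT}-\mathrm{CB}\ge\frac13\log m-O(1)$ for $K=3$.*

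## 5 Open problems

Lemma 3 allows combs to be nested to any depth, and on complete binary trees this determines $\mathrm{OPT}$ within $O(K)$ in the range of Corollary 10. We do not know whether nested combs reach this precision on every tree. We also do not know whether $\mathrm{OPT}(T,K)$ can be computed exactly in polynomial time, as optimal search strategies in trees can [10].

## A Proofs

**Proof of Lemma 1:** Let $q=q(a)$. We may assume $q\ge1$, that is, $a\ge5$. When $j$ rounds remain, give a position weight $j+1$, $1$ or $0$ according to whether it contradicts no answer, one answer, or more. We keep the total weight $\Omega$ at least
$$g(j)=17\cdot2^j-8j-16.$$
This holds initially, because $q+1\ge a-3\ge17a/64$ implies $2^a(q+1)\ge17\cdot2^q$. It suffices, because $g(0)=1$.

Let $j\ge1$. Since $g(j)>3(j+1)$, at least four positions are alive. Let $p_0$ and $p_1$ be the first and the last. An answer at a threshold in $I=\{p_0,\dots,p_1-1\}$ contradicts $p_0$ or $p_1$. So at most two thresholds of $I$ have been used, while $|I|\ge3$.

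For $p_0-1\le\tau\le p_1$, let $f(\tau)$ be the total weight that would result from the answer "$p\le\tau$". The other answer would give $\Omega-f(\tau)$. We have $f(p_0-1)\le\Omega/2\le f(p_1)$, and the increments of $f$ lie in $[0,j]$. Thus some $\tau^*$ has $|f(\tau^*)-\Omega/2|\le j$.

An unused threshold of $I$ lies within distance 3 of $\tau^*$. If the questioner picks it, either answer leaves weight at least $g(j)/2-4j=g(j-1)$. ■

**Proof of Lemma 7:** Partition the edges into downward lines by continuing each edge with a child edge of maximum height. An edge of height $h$ then lies in a line of at least $h$ edges. Let $X$ be the hull of the bottom nodes of the $K$ longest lines, or of all lines if there are fewer.

We claim $|X|\le Kw$, and may assume $|X|\ge3K$. Cutting $X$ at the root and at its branching nodes gives at most $2K$ lines. Cut these into pieces of $\ell=\lfloor|X|/3K\rfloor$ edges, plus remainders. There are at least $|X|/\ell-2K\ge K$ full pieces. The pieces and remainders meet only at endpoints, so they form a connected blanket. Keeping $K$ full pieces shows that
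$$m\ge\lfloor\log(\ell+1)\rfloor\ge\log(|X|/6K),$$
and the claim follows.

Every line other than the $K$ longest has at most $|X|/K\le w$ edges. So all edges of height greater than $w$ lie in $X$. Heights strictly decrease along $\pi(v)$, so each $\pi(v)$ contains at most $w$ further edges. ■

**Proof of Lemma 13:** Call the given lines *pieces*, and call an edge *short* if it lies in a $\lambda$-segment of length at most $s$. For each $\lambda$-fork $j$ internal to a piece, fix a child edge $f_j\in T_\lambda$ outside that piece. Call $j$ *blocked* if some piece has an edge equal to $f_j$ or below it.

Given a blocked $j$, take a shallowest such edge. It is the first edge of a piece $P'$, and the lowest edge above it that belongs to any piece ends at $j$. Thus $P'$ determines $j$, and there are at most $c$ blocked forks. So at least $c/2$ pieces have at most two blocked internal forks. Each of these contains a sub-line with at least $p/3$ short edges and no blocked internal fork.

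Any $s+1$ short edges of this sub-line lie in at least two $\lambda$-segments, so a $\lambda$-fork separates the first from the last. Walk down the sub-line, and close a block at the first $\lambda$-fork reached once the block has $s$ short edges. This succeeds as long as $2s$ short edges remain, and it consumes fewer than $2s$. We obtain at least $\lfloor p/6s\rfloor$ blocks. The first $2^a$ of them, where $a=\lfloor\log(p/6s)\rfloor$, form the spine.

At a junction $j$, the edge $f_j$ has height at least $\lambda$, so it begins a tooth. The teeth avoid all pieces, because no junction is blocked. Teeth at distinct junctions $j,j'$ could share an edge only if, say, $f_{j'}$ were below $f_j$. The edge entering $j'$ belongs to a piece, so $j$ would then be blocked. ■

**Proof of Proposition 15:** For the first claim take $B_D$ with its usual root, $K=2^{\lfloor D/2\rfloor}$ and $A=\log D$. By Corollary 10, $m\sim A$. A comb of cost $u=L+1$ has value at most $uA+L\log(A/L)$. We have
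$$L\log L\ge u\log u-2u,\qquad \frac{\log A}{u}+\log u\ge\log\log A,$$
the latter because $x\ge\log x$. The value is therefore at most $u(A+\log A-\log\log A+2)$. Theorem 4 now gives
$$\mathrm{OPT}-\mathrm{CB}\ge K\log\log A-\log A-20K.$$

For the second claim let $t$ be a large power of two, and put $A=t^3$, $\ell=2^A$ and $\ell'=\ell/t^2$. The tree has a main line of $\ell$ edges starting at the root, divided into $2^{t^2}$ equal blocks. A line of $\ell'$ edges hangs from each junction. Another line of $\ell'$ edges hangs from each internal node of these lines. For $K=3$ we have $m=A\pm O(1)$. Two applications of Lemma 3, each with $L=1$, give
$$\mathrm{OPT}\ge A+\log t^2+2\log\ell'+\log\log\ell'-O(1)=3A+\log t-O(1).$$

It remains to show that a comb with $L\le2$ has value at most $(L+1)(A+2)$. A downward line has at most $2\ell$ edges, of which at most $2\ell'$ are off the main line. This settles the case $a\le1$. If $a\ge2$, then $\lambda\le2\ell'$, because at most one tooth can use edges of the main line. There are two remaining cases.

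- If $a\le t^2+1$, the spine contributes at most $A+1$, and each lie contributes at most $\log(2\ell'(t^2+1))\le A+2$.
- If $a>t^2+1$, at most $2^{t^2}$ blocks of the spine contain edges of the main line. At least half the blocks are then off it, so $2^as\le4\ell'$ and $a\le A$. The value is at most $(A-2\log t+2)+L(A+\log t+1)\le(L+1)(A+2)$.

Hence $\mathrm{CB}\le3A+6$, and the gap is at least $\log t-O(1)=\frac13\log m-O(1)$. ■
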